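\documentclass[twoside]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tilt}{\mathrm{tilt}}
\newcommand{\att}{\mathrm{att}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\pair}{\mathrm{pair}}

\begin{document}

\title{Sharp drift limits in cooperative visual-inertial navigation without point features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies $N\ge2$ agents that carry identical inertial sensors, move in a uniform gravity field $g$, and can only observe each other. Their relative state is known to be observable, while their absolute attitude and position are not. We determine how fast the latter must be lost. The gyroscopes and the accelerometers have white noise of densities $\sigma_\Omega$ and $\sigma_A$, and random-walk biases. The long-run root mean square speed of the agents about their centroid is at most $v$. When the mission duration $T$ is long and the noise is small enough for the attitude error to remain small, the least mean square error on roll and pitch is asymptotically
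\[
\frac{2T}{N\left(\sigma_\Omega^{-2}+4v^2\sigma_A^{-2}\right)}.
\]
If the centroid moves by $o(T^2)$, the least mean square error on its position is this quantity times $g^2T^4/20$. Hence a moving team can do better than the average of its gyroscopes, by a factor that is unbounded in $v$.
First, the lower bounds are proved on the nonlinear system, for every estimator and every feedback strategy, even with perfect knowledge of the relative poses.
Second, they are approached arbitrarily closely with a single noisy omnidirectional camera for the whole team, provided that thrust and rotation are unrestricted. The corresponding limit for the entire attitude is also obtained. Three or more agents with cameras approach it, and two agents cannot.
Finally, for two agents with constant biases, slow circles in level flight come within a factor two of the limits on roll, pitch and position.
\end{abstract}

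\newpage
\tableofcontents
\newpage

\section{Introduction}\label{SectionIntro}

Two agents with inertial sensors learn a great deal by looking only at each other. Martinelli \cite{Mar18} showed that they can recover their relative position with its scale, their relative velocity and orientation, and all their inertial biases. Later work turned the unbiased problem into a polynomial system \cite{MOM19}, analyzed its singular and minimal cases \cite{Mar20}, and gave excitation conditions for observers \cite{Melis26}. All these results regard the relative state. On the absolute roll and pitch, \cite{Mar18} gives a negative answer: they are unobservable.

An unobservable quantity can still be tracked from a known initial value, and the rate at which it is lost decides how long a team can navigate. For robots with odometry, the classical analyses \cite{RR04,MR06} bound the growth of the covariance by a rate that is inversely proportional to the number of robots and independent of the accuracy of the relative measurements. This is an averaging law: the team removes the differences between its errors and keeps their mean (see \cite{Iyer26} for a recent statement). For flying robots with an Inertial Measurement Unit (IMU), a relaxed covariance analysis in \cite{Fag21} reports a growth that does not depend on the path. Trajectories that improve cooperative localization have been computed numerically (e.g., \cite{TB04}). We are not aware of a result that gives the best drift of an inertial team over all its possible motions.

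One finding of \cite{Mar18} suggests that averaging is not the whole answer. Both gyroscope biases are observable, and not merely their difference. The team must therefore have some sense of its common rotation that does not come from the gyroscopes. This leads to two questions. {\it How much of the absolute attitude and position can a team preserve without any point feature? And how should it move to preserve it?}

We answer both, for the system defined in section \ref{SectionSystem}. Section \ref{SectionLimit} provides lower bounds on the error of the roll and pitch, of the entire attitude, and of the position of a team that does not fall or accelerate away. They hold at every noise level, for every estimator and for every feedback strategy with a given mean square relative speed.

Section \ref{SectionCFS} shows that the constants in these bounds are exact, for long missions with small attitude error and agents with unrestricted thrust and rotation. A harmonic oscillation of the formation and a closed-form estimator approach them. For roll, pitch and position, one omnidirectional camera suffices for any $N\ge2$. For the entire attitude we use $N\ge3$ agents with cameras, and we prove that two agents cannot reach the limit. The optimal constants depend neither on the camera noise nor on the drift of the biases. They do depend on the speed, which is what the averaging law misses. Since the optimal maneuvers are demanding, section \ref{SectionLimitation} analyzes a gentle one in level flight.

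Several ingredients are classical. Sensing rotation with an oscillating mass is the principle of the Foucault pendulum and of vibratory gyroscopes, whose noise is analyzed in \cite{Leland05}. For accelerometers fixed on one rigid body, the information on the angular speed is computed in \cite{Skog16} and used for navigation in \cite{Carlsson22}. Here the agents are free, their distances are not measured, and their motion is the object of the optimization. Rotating an IMU to average out its bias is known as carouseling \cite{Collin15}. Our lower bound applies Bismut's integration by parts \cite{Bismut81} to a slowly varying symmetry, in the spirit of Mermin and Wagner \cite{MW66}.

\section{The system}\label{SectionSystem}

There are $N\ge2$ point agents. The following notation is used:
\begin{itemize}
\item $e_1,e_2,e_3$ is the global frame, and the gravity is $-ge_3$, with $g>0$;
\item $r_i$ is the position of agent $i$, and $r_{ij}=r_j-r_i$;
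\item $C_i\in SO(3)$ maps the local frame of agent $i$ to the global frame;
\item $c=\frac1N\sum_ir_i$ is the centroid, and $\rho_i=r_i-c$;
\item $[a]_\times$ is the matrix such that $[a]_\times b=a\times b$.
\end{itemize}

\noindent As in \cite{Mar18}, the inputs are the IMU readings $\Omega_i$ and $A_i$. The true angular speed and specific force differ from them by a bias and a white noise:
\begin{equation}\label{EqDynamics}
\left[\begin{aligned}
dC_i&=C_i\left[(\Omega_i+B^i_\Omega)\,dt+\eps\sigma_\Omega\circ dW^i_\Omega\right]_\times\\
d\dot r_i&=C_i\left((A_i+B^i_A)\,dt+\eps\sigma_A\,dW^i_A\right)-ge_3\,dt\\
dB^i_\Omega&=\eps\kappa_\Omega\,d\widetilde W^i_\Omega,\qquad dB^i_A=\eps\kappa_A\,d\widetilde W^i_A .
\end{aligned}\right.
\end{equation}
If agent $i$ has a camera, it obtains the bearing of every other agent $j$:
\begin{equation}\label{EqCamera}
dy_{ij}=C_i^T\frac{r_{ij}}{|r_{ij}|}\,dt+\eps\sigma_c\,dW_{ij}.
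\end{equation}
All the $W$ and $\widetilde W$ are independent standard Brownian motions in $\mathbb R^3$, and $\circ$ denotes the Stratonovich differential. We assume $\sigma_\Omega,\sigma_A>0$ and $\sigma_c,\kappa_\Omega,\kappa_A\ge0$. The parameter $\eps>0$ is a common scale for all the errors (in the abstract it is absorbed in the densities). The agents start at rest from known distinct positions, with $c=0$ and $C_i=I$. The initial biases are $\eps$ times a centered Gaussian vector, independent of the noises.

A {\it strategy} on $[0,T]$ has finitely many fixed decision times. At each of them, it selects the inputs up to the next one as a measurable function of the past observations. The inputs are bounded, but the bound and the number of decision times are arbitrary. Physically, each agent drives its actuators so that its IMU returns the commanded reading.

For the lower bounds we allow more than cameras. With {\it ideal sensing}, the team knows the entire past of all the relative poses $(C_i^Tr_{ij},\,C_i^TC_j)$ without error. It may also know any random element independent of $W=(W^i_\Omega,W^i_A)_i$, such as the biases and the camera noises. Cameras and range sensors are special cases.

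The motion is limited by a speed $v>0$ and an averaging time $t_0$:
\begin{equation}\label{EqSpeed}
\E\int_0^t\sum_i|\dot\rho_i|^2\,ds\le Nv^2(t+t_0),\qquad 0\le t\le T .
\end{equation}
At time $T$, an estimator computes $\hat C\in SO(3)$ and $\hat c\in\mathbb R^3$ from the observations. We consider three errors:
\begin{itemize}
\item $\mathcal E_\tilt$ is the mean square angle between $C_1(T)^Te_3$ and $\hat C^Te_3$, i.e., the error on roll and pitch;
\item $\mathcal E_\att$ is the mean square angle of the rotation $X=C_1(T)\hat C^T$;
\item $\mathcal E_\pos=\E|c(T)-\hat c|^2$.
\end{itemize}

\section{The drift limit}\label{SectionLimit}

Section \ref{SubLimit} states the lower bounds, and section \ref{SubLimitProof} proves them.

\subsection{The lower bounds}\label{SubLimit}

We set $\mu=v^2\sigma_\Omega^2/\sigma_A^2$ and
\begin{equation}\label{EqConstants}
D_\tilt=\frac{\sigma_\Omega^2}{N}\,\frac{2}{1+4\mu},\qquad
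D_\att=\frac{\sigma_\Omega^2}{N}\,\frac{9}{3+8\mu},\qquad
D_\pair=\frac{\sigma_\Omega^2}{2}\,\frac{6+5\mu}{2+7\mu+4\mu^2}.
\end{equation}
At $\mu=0$ these are the rates obtained by averaging $N$ unbiased gyroscopes.

\begin{theorem}\label{ThLower}
There is a constant $M$, depending only on $N,v,t_0,\sigma_\Omega,\sigma_A,g$ and the initial positions, with the following property. Take any $\eps>0$, any $T\ge2$, any strategy with ideal sensing that satisfies \eqref{EqSpeed}, and any estimator. Then
\begin{equation}\label{EqLower}
\mathcal E_\tilt\ge\frac{\eps^2T}{D_\tilt^{-1}+M/T+\eps^2T},\qquad
\mathcal E_\att\ge\frac{\eps^2T}{D_\att^{-1}+M/T+\eps^2T}.
\end{equation}
If $N=2$, the second bound also holds with the strictly larger constant $D_\pair$ in place of $D_\att$. Finally, if $\E|c(t)|\le\gamma T^2$ for all $t\le T$, then
\begin{equation}\label{EqLowerPos}
\mathcal E_\pos\ge\left(1-M\gamma-\frac MT\right)\frac{g^2D_\tilt}{20}\,\eps^2T^5 .
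\end{equation}
\end{theorem}

\noindent The condition on $c(t)$ excludes a team in permanent free fall, for which a tilt error has no thrust to misdirect.

\subsection{Analytic derivation}\label{SubLimitProof}

We rotate the whole team by a rotation that depends on time. No mutual observation detects this change. It only alters the IMU noise needed to explain the motion, and we compute by how much. Below, $M$ may change from line to line.

\subsubsection{Rotating the team}

Let $w(t)\in\mathbb R^3$ be an adapted and bounded process with $C^1$ paths and $w(0)=0$. We assume that $|\dot w\times\rho_i|$ is bounded by a constant times $1+\sup_{j,t}|\dot\rho_j|$. For a real parameter $\alpha$, let $\dot Q=\alpha Q[w]_\times$ with $Q(0)=I$. We define a new trajectory, with the same initial state, by
\begin{equation}\label{EqRotated}
C_i^\alpha=QC_i,\qquad \rho_i^\alpha=Q\rho_i,\qquad d\dot c^{\,\alpha}+ge_3\,dt=Q\,(d\dot c+ge_3\,dt).
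\end{equation}

\begin{lemma}\label{LemParts}
Let $G$ be a smooth function of $X$, or a square integrable component of $c(T)-\hat c$. Let $G'$ be its derivative at $\alpha=0$ under \eqref{EqRotated}, with $\hat C$ and $\hat c$ held fixed. Then $(\E G')^2\le\E G^2\cdot\mathcal I(w)$, where
\begin{equation}\label{EqInfo}
\mathcal I(w)=\frac1{\eps^2}\,\E\int_0^T\left(\frac{N|w|^2}{\sigma_\Omega^2}+\frac1{\sigma_A^2}\sum_i|\dot w\times\rho_i+2w\times\dot\rho_i|^2\right)dt .
\end{equation}
\end{lemma}

\begin{proof}
From \eqref{EqRotated} we have $d\dot r_i^\alpha+ge_3dt=Q(d\dot r_i+ge_3dt)+(2\dot Q\dot\rho_i+\ddot Q\rho_i)dt$. Hence the new trajectory solves \eqref{EqDynamics} with the same inputs and biases, and with $dW$ replaced by $dW^\alpha=dW+h^\alpha dt$. The gyroscope and accelerometer components of $h^\alpha$ are
\[
\frac{\alpha\,C_i^Tw}{\eps\sigma_\Omega},\qquad
\frac{C_i^T\left(\alpha(\dot w\times\rho_i+2w\times\dot\rho_i)+\alpha^2w\times(w\times\rho_i)\right)}{\eps\sigma_A}.
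\]
The relative poses are unchanged, so the strategy takes the same decisions and the estimates are the same. By induction over the decision times, the new trajectory is therefore the closed-loop trajectory produced by the noise $W^\alpha$.

The inputs are bounded, the biases are Gaussian, and $\int C_i\,dW_A^i$ is a Brownian motion. Thus $\sup_{i,t}|\dot r_i|$ has Gaussian tails, and Novikov's condition holds for small $\alpha$. Put in the initial $\sigma$-field the biases and the other independent random elements available to the team. By Girsanov's theorem,
\[
\E\left[G^\alpha\exp\left(-\int_0^Th^\alpha\cdot dW-\frac12\int_0^T|h^\alpha|^2dt\right)\right]=\E G ,
\]
where $G^\alpha$ is the value of $G$ on the new trajectory. The exponent is a polynomial in $\alpha$ without constant term, and its coefficients have finite exponential moments near zero. Moreover, $|\partial_\alpha G^\alpha|$ is bounded by a constant times $1+\sup_t|\dot c|$. We may therefore differentiate at $\alpha=0$. This gives $\E G'=\E[G\int h\cdot dW]$, with $h=\partial_\alpha h^\alpha|_{\alpha=0}$. The Cauchy--Schwarz inequality and the It\^o isometry complete the proof.
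\end{proof}

\noindent We fix a smooth function $\chi$ that increases from $0$ to $1$ on $[0,1]$ and equals $1$ afterwards. We write $T_1=\int_0^T\chi\ge T-1$. By \eqref{EqSpeed}, $\E|\rho_i|^2\le M$ on $[0,1]$.

\subsubsection{Roll and pitch}

Let $u=Xe_3$. The tilt error $\psi$ is the angle between $u$ and $e_3$. For $w=\chi e$, with $e$ a unit vector, \eqref{EqSpeed} and \eqref{EqInfo} give
\[
\mathcal I(w)\le\eps^{-2}\left(2T/D_\tilt+M\right),
\]
and the derivative of $u$ is $T_1\,e\times u$. We apply Lemma \ref{LemParts} with $(e,G)=(e_2,u_1)$ and with $(e,G)=(e_1,-u_2)$. In both cases $G'=T_1\cos\psi$. We add the two inequalities and use $u_1^2+u_2^2\le\psi^2$. With $D=D_\tilt$, and $a_+=\max(a,0)$, we obtain
\begin{equation}\label{EqCos}
(\E\cos\psi)_+^2\le\E\psi^2\cdot\frac{D^{-1}+M/T}{\eps^2T}.
\end{equation}
Since $\cos\psi\ge1-\psi^2/2$, the left side is at least $1-\E\psi^2$. Solving for $\E\psi^2$ gives the first bound in \eqref{EqLower}.

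\subsubsection{The entire attitude}

Now $\psi$ is the angle of $X$. We define $\xi$ by $[\xi]_\times=\frac12(X-X^T)$, so that $|\xi|\le\psi$. Its derivative under \eqref{EqRotated} is $\frac12(\tr X\,I-X)\int_0^Tw\,dt$. For $k=1,2,3$ we take $G_k=\xi_k$ and
\[
w_k=\chi\,(I+\beta\,mm^T)\,e_k .
\]
For general $N$ we set $\beta=0$. For $N=2$ we allow $\beta\ge0$, with $\rho=\rho_2=-\rho_1$ and $m=\rho/\sqrt{|\rho|^2+\eta^2}$, $\eta>0$. The additional term twists the pair about its line of sight.

A twist $w=a(t)\rho$, with $a$ scalar, satisfies $\dot w\times\rho+2w\times\dot\rho=a\,\rho\times\dot\rho$. The derivative of $a$ does not appear. Hence the $w_k$ are admissible in Lemma \ref{LemParts}, and for $t\ge1$
\[
\sum_k|\dot w_k\times\rho+2w_k\times\dot\rho|^2=\sum_k|2e_k\times\dot\rho+\beta m_k\,m\times\dot\rho|^2
=8|\dot\rho|^2+(4\beta+\beta^2|m|^2)\,|m\times\dot\rho|^2 .
\]
For $\beta=0$ the same identity holds for every $\rho_i$. Since $|m|\le1$,
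\begin{equation}\label{EqInfoAtt}
\sum_k\mathcal I(w_k)\le\frac1{\eps^2}\left(\frac{NT}{\sigma_\Omega^2}\left(3+2\beta+\beta^2+\mu(8+4\beta+\beta^2)\right)+M\right),
\end{equation}
uniformly in $\eta$.

Let $\Theta=\int_0^T\chi(I+\beta mm^T)\,dt$, which is symmetric and positive definite. The symmetric part of $\frac12(\tr X\,I-X)$ has the eigenvalues $\cos\psi$ and $\frac12(1+\cos\psi)$. Therefore
\[
\sum_kG_k'=\tfrac12\tr\big((\tr X\,I-X)\Theta\big)\ge\cos\psi\,\tr\Theta .
\]
Almost surely, $\rho(t)\ne0$ for almost every $t$. Otherwise $\dot\rho$ would vanish on a set of positive measure, which the occupation time formula excludes, because its components have quadratic variation proportional to $t$. Thus $\tr\Theta\to(3+\beta)T_1$ as $\eta\to0$.

Lemma \ref{LemParts} gives $\sum_k\E G_k'\le(\E|\xi|^2\sum_k\mathcal I(w_k))^{1/2}$. With \eqref{EqInfoAtt} and $\eta\to0$, we obtain \eqref{EqCos} with
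\[
D=\frac{\sigma_\Omega^2}{N}\,\frac{(3+\beta)^2}{3+2\beta+\beta^2+\mu(8+4\beta+\beta^2)} .
\]
The choice $\beta=0$ gives $D_\att$. For $N=2$, the choice $\beta=2\mu/(2+\mu)$ gives $D_\pair$. The latter is strictly larger, since $(6+5\mu)(3+8\mu)-9(2+7\mu+4\mu^2)=4\mu^2$.

\subsubsection{Position}

We may assume $\mathcal E_\pos<\infty$. Let $k(t)=\frac12(T-t)^2$, $e\in\{e_1,e_2\}$, $w=\chi ke$ and $G=(e\times e_3)\cdot(c(T)-\hat c)$. The interval $[0,1]$ contributes $O(T^4)$ to the expected integral in \eqref{EqInfo}. On $[1,T]$, with $z=\sum_i|e\times\rho_i|^2$,
\[
\sum_i|\dot w\times\rho_i+2w\times\dot\rho_i|^2=\dot k^2z+2k\dot k\dot z+4k^2\sum_i|e\times\dot\rho_i|^2 .
\]
By parts, the first two terms integrate to $-2(k\dot kz)(1)-\int_1^T(\dot k^2+2k\ddot k)z\,dt$. Its expectation is at most $MT^3$, because the integrand is nonnegative. Since $k^2$ decreases to zero, \eqref{EqSpeed} gives $\E\int k^2\sum_i|\dot\rho_i|^2\le Nv^2(\int k^2+t_0k(0)^2)$. As $\int_0^Tk^2=T^5/20$, we obtain
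\[
\mathcal I(w)\le\frac{2}{\eps^2D_\tilt}\,\frac{T^5}{20}\left(1+\frac MT\right).
\]

Next, let $a(t)=(T-t)\int_0^t\chi k$. By \eqref{EqRotated}, the derivative of $c(T)$ is $e\times\int_0^Ta\,(d\dot c+ge_3dt)$. We have
\[
\int_0^Ta\,dt=\int_0^T\chi k^2dt=\frac{T^5}{20}+O(T^4),\qquad
\int_0^Ta\,d\dot c=-\dot a(T)c(T)+\int_0^T\ddot a\,c\,dt ,
\]
and $|\dot a(T)|+\int|\ddot a|=O(T^3)$. Hence $\E G'\ge\frac{gT^5}{20}(1-M\gamma-M/T)$. Lemma \ref{LemParts}, summed over the two choices of $e$, gives \eqref{EqLowerPos}. This proves Theorem \ref{ThLower}.

\section{Closed-form solution that approaches the limit}\label{SectionCFS}

From now on the team only has the cameras in \eqref{EqCamera}. All the limits in $T$ and $\eps$ refer to the regime
\begin{equation}\label{EqRegime}
T\to\infty,\qquad \eps^2T\to0,
\end{equation}
with the other parameters fixed. No further relation between $T$ and $\eps$ is required.

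\begin{theorem}\label{ThUpper}
Let $\sigma_c,\kappa_\Omega,\kappa_A$ be arbitrary, and let $\delta>0$. In each of the two cases below there are a time $t_0$, a strategy and an estimator such that, in the regime \eqref{EqRegime}, the constraint \eqref{EqSpeed} eventually holds and $\sup_{t\le T}\E|c(t)|=o(T^2)$.
\begin{itemize}
\item[(a)] If $N\ge2$ and only agent $1$ has a camera, they achieve
\[
\limsup\frac{\mathcal E_\tilt}{\eps^2T}\le(1+\delta)D_\tilt,\qquad
\limsup\frac{\mathcal E_\pos}{\eps^2T^5}\le(1+\delta)\frac{g^2D_\tilt}{20}.
\]
\item[(b)] If $N\ge3$ and all the agents have a camera, they achieve
\[
\limsup\frac{\mathcal E_\att}{\eps^2T}\le(1+\delta)D_\att .
\]
\end{itemize}
\end{theorem}

\noindent By Theorem \ref{ThLower}, none of these constants can be lowered. Section \ref{SubCycle} reduces the proof to a linear problem on a finite interval. Section \ref{SubSolution} gives the maneuver and the estimator, and section \ref{SubDerivation} shows that bearings suffice to evaluate it.

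\subsection{Reduction to one cycle}\label{SubCycle}

A {\it maneuver} is a nominal motion on an interval $[0,L]$, without collisions, whose velocities and attitudes are continuous and piecewise smooth. In the rest of this section $r_i,\rho_i,C_i$ denote nominal values, and $f_i=\ddot r_i+ge_3$.

We linearize \eqref{EqDynamics} about the maneuver and divide the errors by $\eps$. Let $\theta_i$ be the attitude error in the global frame, $\delta r_i$ the position error, and $b=B/\eps$. Then
\begin{equation}\label{EqErrors}
d\theta_i=C_i(b^i_\Omega dt+\sigma_\Omega dW^i_\Omega),\qquad
d\,\delta\dot r_i=\theta_i\times f_i\,dt+da_i,\qquad
da_i=C_i(b^i_Adt+\sigma_AdW^i_A).
\end{equation}
The error on the observable state of \cite{Mar18} is $x=(p,q,\phi,b)$, where
\[
p_i=\delta\rho_i-\theta_1\times\rho_i,\qquad q_i=\delta\dot\rho_i-\theta_1\times\dot\rho_i,\qquad \phi_i=\theta_i-\theta_1 .
\]
Here $\sum_ip_i=\sum_iq_i=0$ and $\phi_1=0$. Differentiation gives
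\begin{equation}\label{EqLinear}
\left[\begin{aligned}
dp_i&=q_i\,dt+\rho_i\times d\theta_1\\
dq_i&=\dot\rho_i\times d\theta_1+\phi_i\times f_i\,dt+da_i-\frac1N\sum_j(\phi_j\times f_j\,dt+da_j).
\end{aligned}\right.
\end{equation}
After multiplication by $|r_{ij}|C_i$, the linearized camera returns
\begin{equation}\label{EqLinCamera}
h_{ij}=\Pi_{ij}\,(p_j-p_i-\phi_i\times r_{ij})
\end{equation}
plus a white noise of density $\sigma_c|r_{ij}|$, where $\Pi_{ij}$ is the projection orthogonal to $r_{ij}$.

A {\it linear estimator} is an integral of the camera outputs against bounded deterministic weights. We call it {\it exact} if its error does not depend on $x(0)$. The quantity to estimate is the increment $\Delta=\theta_1(L)-\theta_1(0)$.

The next lemma is a linear form of the observability result in \cite{Mar18}. A direct proof is given in appendix \ref{AppCalibration}.

\begin{lemma}\label{LemCalibration}
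There is a maneuver, called a calibration, that starts and ends at rest at the initial positions and attitudes, and on which the camera of agent $1$ provides an exact estimator $\hat x(0)$ of $x(0)$.
\end{lemma}

\noindent On a maneuver that begins with a calibration, any linear estimator can be made exact. If its error contains a term $Ux(0)$, we subtract $U\hat x(0)$. This changes the noise part of the error by $O(\|U\|)$.

A {\it cycle} is a maneuver that begins with a calibration and ends in its initial state. The following lemma is proved in appendix \ref{AppFeedback}.

\begin{lemma}\label{LemFeedback}
Consider a cycle of duration $L$ on which the mean of $\sum_i|\dot\rho_i|^2$ is less than $Nv^2$. Suppose that $\Delta$ has an exact estimator with error covariance $LP$. Then the nonlinear system has a strategy and an estimator, using the same cameras, such that in the regime \eqref{EqRegime}
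\[
\frac{\mathcal E_\tilt}{\eps^2T}\to P_{11}+P_{22},\qquad
\frac{\mathcal E_\att}{\eps^2T}\to\tr P,\qquad
\frac{\mathcal E_\pos}{\eps^2T^5}\to\frac{g^2(P_{11}+P_{22})}{20}.
\]
Moreover, \eqref{EqSpeed} eventually holds with $t_0=L$, and $\sup_{t\le T}\E|c(t)|=o(T^2)$.
\end{lemma}

\subsection{The solution}\label{SubSolution}

For $N$-tuples of vectors we write $\langle F,p\rangle=\sum_iF_i\cdot p_i$. Let $F(t)$ be any smooth tuple with $\sum_iF_i=0$. From \eqref{EqLinear},
\begin{equation}\label{EqIdentity}
\begin{aligned}
d\big(\langle F,q\rangle-\langle\dot F,p\rangle\big)={}&\big(\langle F,\phi\times f\rangle-\langle\ddot F,p\rangle\big)dt+\langle F,da\rangle\\
&+\sum_i\big(F_i\times\dot\rho_i-\dot F_i\times\rho_i\big)\cdot d\theta_1 .
\end{aligned}
\end{equation}
This identity measures the increment of $\theta_1$ whenever the coefficient of $d\theta_1$ is constant.

We call {\it swing} a motion with $\ddot\rho_i=-\omega^2\rho_i$ for all $i$. Along a swing the matrices
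\[
K=\frac12\sum_i\left(\dot\rho_i\dot\rho_i^T+\omega^2\rho_i\rho_i^T\right),\qquad H=(\tr K)\,I-K
\]
are constant, and $K$ is the mean of $\sum_i\dot\rho_i\dot\rho_i^T$ over a period. For a fixed vector $e$ we take
\begin{equation}\label{EqF}
F_i=e\times\dot\rho_i .
\end{equation}
The coefficient of $d\theta_1$ in \eqref{EqIdentity} is then $\sum_i\big((e\times\dot\rho_i)\times\dot\rho_i+\omega^2(e\times\rho_i)\times\rho_i\big)=-2He$.

Consider a swing whose duration $\ell$ is a whole number of periods. Let $\{\cdot\}$ denote the increment of a quantity over it. We define two vectors $Y_\Omega$ and $Y_A$ by
\begin{equation}\label{EqY}
Y_\Omega=-\sum_i\{\phi_i\},\qquad
e\cdot Y_A=\int\langle F,\,\phi\times f+\omega^2p\rangle\,dt-\big\{\langle F,q\rangle-\langle\dot F,p\rangle\big\}.
\end{equation}
They depend only on the observable state. By \eqref{EqIdentity},
\begin{equation}\label{EqTwoSensors}
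Y_\Omega=N\{\theta_1\}-\sum_i\int d\theta_i,\qquad
Y_A=2H\{\theta_1\}-\sum_i\int\dot\rho_i\times da_i .
\end{equation}
In absence of biases, the two sums are independent Gaussian vectors with covariances $N\sigma_\Omega^2\ell I$ and $\sigma_A^2\ell H$. Hence the closed-form expression
\begin{equation}\label{EqEstimator}
J(K)^{-1}\left(\frac{Y_\Omega}{\sigma_\Omega^2}+\frac{2Y_A}{\sigma_A^2}\right),\qquad
J(K)=\frac{N}{\sigma_\Omega^2}\,I+\frac4{\sigma_A^2}\big((\tr K)I-K\big),
\end{equation}
estimates $\{\theta_1\}$ with error covariance $\ell J(K)^{-1}$. The first term of $J$ comes from the gyroscopes, and the second from the Coriolis force.

\begin{proposition}\label{PropCycle}
Let $K$ be symmetric and positive semidefinite. Assume either that $K$ has rank one and agent $1$ has a camera, or that $N\ge3$ and all the agents have a camera. Then, for any $\sigma_c,\kappa_\Omega,\kappa_A$, there are cycles with exact estimators of $\Delta$ for which the mean of $\sum_i|\dot\rho_i|^2$ is arbitrarily close to $\tr K$, and $P$ is arbitrarily close to $J(K)^{-1}$.
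\end{proposition}

\noindent Theorem \ref{ThUpper} follows from this proposition and Lemma \ref{LemFeedback}. Take $v'$ slightly smaller than $v$. For (a), choose $K=Nv'^2e_3e_3^T$, which is a vertical oscillation. For (b), choose $K=\frac13Nv'^2I$. At $v'=v$, the two horizontal diagonal entries of $J^{-1}$ add up to $D_\tilt$ in the first case, and $\tr J^{-1}=D_\att$ in the second.

\subsection{Analytic derivation}\label{SubDerivation}

We prove Proposition \ref{PropCycle}. At first we set $g=0$ and $\sigma_c=0$, and we remove the biases. These three simplifications are lifted in section \ref{SubSubGeneral}.

We take $\omega=1$. The maneuver has five stages: a calibration, a transfer, a swing of $n$ periods, a transfer back, and a calibration. The values of $x$ at the two ends of the swing have exact estimators, obtained by propagating the estimate of the adjacent calibration through the transfer. Their error variances are $O(1)$ as $n\to\infty$. This takes care of the increments in \eqref{EqY}. Outside the swing, the increments of $\theta_1$ are pure noise of variance $O(1)$, and we estimate them by zero.

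It remains to obtain the integral in \eqref{EqY} from bearings. To this end, we fix $n$ and perturb the swing, while $F$ remains the tuple \eqref{EqF} of the unperturbed swing. We measure the size of a linear quantity by its $L^2$ norm when $x(0)$ is a standard Gaussian vector. The perturbed swings will converge in $C^1$, and the velocities during the transfers will stay bounded. This has two consequences:
\begin{itemize}
\item $p,q,\phi$ stay bounded in norm, and the $O(1)$ bounds above are uniform (integrate the term $\phi_i\times\ddot r_i$ of \eqref{EqLinear} by parts);
\item by \eqref{EqIdentity}, the relations \eqref{EqTwoSensors} hold up to terms of norm $o(1)$.
\end{itemize}
We will estimate the integral up to $o(1)$, and then make the resulting estimator exact at the cost of another $o(1)$. The outcome is a maneuver with
\begin{equation}\label{EqOutcome}
L=2\pi n+O(1),\quad \int\sum_i|\dot\rho_i|^2=2\pi n\tr K+O(1),\quad
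\text{error covariance }2\pi nJ^{-1}+O(\sqrt n).
\end{equation}

\subsubsection{One camera}

Write $K=\frac{N-1}{2N}ss^T$. In the unperturbed swing, $r_1=s\cos t$ and the other agents rest at the origin. In the perturbed swing, agent $j\ge2$ rests at $\eta s_j$, where the $s_j$ are distinct and not parallel to $s$, and $\eta\to0$. There are no collisions for $\eta>0$.

Since $\phi_1=0$ and $f_j=0$ for $j\ge2$, the term $\langle F,\phi\times f\rangle$ vanishes. The remaining integrand is $\sum_{j\ge2}F_j\cdot(p_j-p_1)$. Every $F_j$ is orthogonal to $s$, so $\Pi_{1j}F_j\to F_j$ whenever $\cos t\neq0$. By dominated convergence, the measured quantity $\int\sum_{j\ge2}F_j\cdot h_{1j}\,dt$ equals the required integral up to $o(1)$.

\subsubsection{A camera on each of three or more agents}

A swing has the form $\rho_i=s_i\cos t+s_i'\sin t$, with $\sum_is_i=\sum_is_i'=0$ and $2K=\sum_is_is_i^T+\sum_is_i's_i'^T$. For $N\ge3$, each sum can be any positive semidefinite matrix of rank at most two. Hence every $K$ is realized. Collisions, and the collinearity of agents $1,2,3$, have codimension at least two among configurations. After an arbitrarily small change of the $s_i$ and $s_i'$, made before choosing $n$, the swing avoids both.

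At such a configuration, the bearings determine everything but the scale. Precisely, the kernel of $(p,\phi)\mapsto(h_{ij})$ is spanned by $(\rho,0)$. To see this, we use an elementary fact about distinct points that are not all collinear: if $z_j-z_i$ is parallel to $r_{ij}$ for all pairs, then $z_j-z_i=\alpha r_{ij}$ with a single $\alpha$. Suppose that all the $h_{ij}$ vanish. From $h_{ij}+h_{ji}=(\phi_j-\phi_i)\times r_{ij}$ we get $\phi_i=\alpha r_{1i}$. From $h_{12}=h_{13}=0$, the vector $p_3-p_2$ lies in the plane of agents $1,2,3$. The normal component of $h_{23}$ is then $-\alpha\,r_{12}\times r_{23}$, so $\alpha=0$. The same fact, applied to $p$, shows that $p$ is a multiple of $\rho$.

We recover the scale with a fast vibration of negligible speed. Let $u(t)$ be the unit gradient, with respect to all the positions, of the angle at agent $1$ in the triangle $1,2,3$. This angle is invariant under similarities, so
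\begin{equation}\label{EqShape}
\sum_iu_i=0,\qquad \sum_iu_i\times\rho_i=0,\qquad \langle u,\rho\rangle=0 .
\end{equation}
Let $\zeta$ be a smooth cutoff, with values in $[0,1]$ and supported inside the swing. For $\nu\to\infty$ we set
\[
G=\nu^{-1/2}\zeta\,u\cos\nu t,\qquad \tilde\rho=\rho+G/\nu ,
\]
and we use $\tilde\rho$ as the perturbed swing. Write $p=p^\perp+\lambda\tilde\rho$, with $\lambda=\langle p,\tilde\rho\rangle/\langle\tilde\rho,\tilde\rho\rangle$. By the previous paragraph, $p^\perp$ and $\phi$ are measured. The term with $d\theta_1$ in $dp$ is orthogonal to $\tilde\rho$. Therefore $\lambda$ is differentiable, and $\dot\lambda$ is bounded in norm uniformly in $\nu$.

We apply \eqref{EqIdentity} to the perturbed swing, with $G$ in place of $F$. By \eqref{EqShape}, $\sum_i\dot G_i\times\rho_i=-\sum_iG_i\times\dot\rho_i$. Thus the coefficients of $d\theta_1$ and $da$ are $O(\nu^{-1/2})$, and
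\begin{equation}\label{EqDither}
\int\lambda\,\langle\ddot G,\tilde\rho\rangle\,dt=\int\big(\langle G,\phi\times f\rangle-\langle\ddot G,p^\perp\rangle\big)dt+o(1).
\end{equation}
The integral on the right is measured. On the left, $\langle G,\rho\rangle=0$ and $\ddot\rho=-\rho$ give $\langle\ddot G,\rho\rangle=-2\frac d{dt}\langle G,\dot\rho\rangle$. This part contributes $2\int\dot\lambda\langle G,\dot\rho\rangle\,dt=o(1)$. The other part is $\langle\ddot G,G\rangle/\nu=-\zeta^2\cos^2\nu t+O(1/\nu)$. So the left side of \eqref{EqDither} equals $-\frac12\int\zeta^2\lambda\,dt+o(1)$. By taking first $\zeta$ close to $1$ in $L^1$, and then $\nu$ large, we obtain $\int\lambda\,dt$ with arbitrarily small error.

Finally, $\langle F,p\rangle=\langle F,p^\perp\rangle+\lambda\langle F,\tilde\rho\rangle$. The coefficient $\langle F,\tilde\rho\rangle$ converges uniformly to $e\cdot\sum_i\dot\rho_i\times\rho_i$, which is constant along a swing. Hence the integral in \eqref{EqY} is obtained up to $o(1)$.

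\subsubsection{Camera noise, gravity and biases}\label{SubSubGeneral}

We fix a large $n$, and a maneuver with an exact estimator that satisfy \eqref{EqOutcome}.

{\it Camera noise.} We replace $r_i(t)$ by $\Lambda r_i(t/\Lambda)$, which preserves the speeds. By Brownian scaling, the linear system of the dilated maneuver is the original one with time multiplied by $\Lambda$, with $\theta,\phi,q$ multiplied by $\Lambda^{1/2}$, and with $p$ multiplied by $\Lambda^{3/2}$. The integrated bearing signal is multiplied by $\Lambda^{3/2}$, and its noise by $\Lambda^{1/2}$. A camera density $\sigma_c$ on the dilated maneuver is therefore equivalent to a density $\sigma_c/\Lambda$ on the original one. The rescaled estimator is exact, and its error covariance per unit time changes by $O(\Lambda^{-2})$. We fix a large $\Lambda$.

{\it Gravity.} The team performs the dilated maneuver in a freely falling frame. Then $\rho_i$ and $f_i$ are the same as for $g=0$, and so is the linear system. To obtain a cycle, we put before it a calibration and a transfer of duration $\Lambda$, which expands the formation. We put after it a transfer of duration $\Lambda$, which restores the initial state. The relative speeds in these transfers are bounded independently of $n$ and $\Lambda$. We estimate by zero the increments of $\theta_1$ during them. The new stages account for a fraction $O(1/n)$ of the duration, and change the mean of $\sum_i|\dot\rho_i|^2$ and the matrix $P$ by $O(1/n)$.

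{\it Biases.} During the first calibration, the increment of $\theta_1$ is a linear function of $x(0)$ plus noise, so it has an exact estimator with error variance $O(1)$. After this calibration we let all the agents tumble. Their attitudes run $m$ times, at a uniform pace, through the loop $R_z(\tau)R_x(2\tau)$, $0\le\tau\le2\pi$, where $R_z$ and $R_x$ are the rotations about $e_3$ and $e_1$. This loop of matrices has zero mean.

Since the noises are isotropic, the law of the system \eqref{EqErrors}--\eqref{EqLinCamera} depends on the attitudes only through the bias terms $\int C_ib\,dt$. By integration by parts, these terms tend to zero in norm as $m\to\infty$, uniformly over the tumbling interval. Another integration by parts in \eqref{EqLinear} shows the same for their effect on $p$ and $q$. The error of the estimator therefore changes by $o(1)$, and we make it exact once more with the first calibration. This proves Proposition \ref{PropCycle} and Theorem \ref{ThUpper}.

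\section{Limitations of the optimal maneuvers}\label{SectionLimitation}

The cycles of section \ref{SectionCFS} use long ballistic arcs, fast tumbling and, with one camera, passes that are close relative to the size of the motion. They establish the constants, but a real aerial vehicle could not fly them. Much of the gain is available in level flight, with the minimal system of \cite{Mar18}.

\begin{theorem}\label{ThCircle}
Let $N=2$, with a camera on agent $1$ only. For $\omega>0$ set
\[
S_\Omega=\sigma_\Omega^2+\frac{\kappa_\Omega^2}{\omega^2},\qquad
S_A=\sigma_A^2+\frac{\kappa_A^2}{\omega^2}+2v^2\omega^2\sigma_c^2,\qquad
D_\omega=\left(\frac1{S_\Omega}+\frac{2v^2}{S_A}\right)^{-1}.
\]
Theorem \ref{ThUpper}(a) holds with $D_\omega$ in place of $D_\tilt$ for a strategy with the following nominal motion, outside an arbitrarily small fraction of the time. Agent $2$ hovers. Agent $1$ flies around it on a horizontal circle, with angular rate $\omega$ and speed just below $2v$. Both agents yaw at the rate $\omega$.
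\end{theorem}

\begin{proof}
We use the five stages of section \ref{SubDerivation}, with $n$ turns of the circle as the swing. We compute at the speed $2v$, since the result is continuous in $v$. Here $K=v^2\operatorname{diag}(1,1,0)$. For a horizontal unit vector $e$ we have $He=v^2e$. The vector $F_2=-F_1$ is vertical, and the mean of $|F_2|^2$ is $v^2/2$.

Since $f_2$ is vertical, $\langle F,\phi\times f\rangle=0$. Since $F_2$ is orthogonal to $r_{12}$, the integrand in \eqref{EqY} is exactly $\omega^2F_2\cdot h_{12}$. As $|r_{12}|=2v/\omega$, the camera noise adds the variance $2v^4\omega^2\sigma_c^2\ell$ to $e\cdot Y_A$.

In the $e$ component of \eqref{EqTwoSensors}, the biases are integrated against $C_i^Te$ and $C_i^TF_i$. Both are sinusoids of frequency $\omega$. Integration by parts turns these integrals into Wiener integrals plus boundary terms. The former add $\kappa_\Omega^2/\omega^2$ to $\sigma_\Omega^2$ and $\kappa_A^2/\omega^2$ to $\sigma_A^2$. The latter, the increments in \eqref{EqY} and the increments of $\theta_1$ outside the swing have exact estimators from the adjacent calibrations, with error variance $O(1)$.

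Up to these $O(1)$ errors, we have two exact estimators of $e\cdot\Delta$ with independent errors, of variances $S_\Omega\ell/2$ and $S_A\ell/(4v^2)$. Their optimal combination has variance $D_\omega\ell/2$. For the vertical component we use any exact estimator. Then $P_{11}+P_{22}\to D_\omega$ as $n\to\infty$, and Lemma \ref{LemFeedback} applies.
\end{proof}

\noindent With constant biases, $D_\omega$ tends to $\sigma_\Omega^2/(1+2\mu)<2D_\tilt$ as $\omega\to0$. Slow circles are thus within a factor two of the optimum, for any camera noise. In addition, $D_\omega\le S_A/(2v^2)$, a bound in which the gyroscopes do not appear.

The gain matters at ordinary speeds. The IMU simulated in \cite{Mar18} has errors of $0.03\,\mathrm{m\,s^{-2}}$ and $0.1\,\mathrm{deg\,s^{-1}}$ at $500\,$Hz, so that $\sigma_A/\sigma_\Omega\simeq17\,\mathrm{m\,s^{-1}}$. The rate $D_\tilt$ is half of the averaging value at $v\simeq8.6\,\mathrm{m\,s^{-1}}$, and a quarter of it at $v\simeq15\,\mathrm{m\,s^{-1}}$. Take this IMU with constant biases, a camera with errors of $1\,$mrad at $30\,$Hz, and a circle of radius $300\,$m flown at $30\,\mathrm{m\,s^{-1}}$. Then $D_\omega$ is about $2.4$ times smaller than the averaging value. These figures are evaluations of the asymptotic formulas. The model leaves out scale-factor errors and the curvature and rotation of the Earth. It also gives the team no access to aerodynamic information.

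\section{Conclusion}\label{SectionConclusion}

This paper quantified the loss of the quantities that \cite{Mar18} found to be unobservable. For the system of section \ref{SectionSystem}, on long missions with small attitude error, and with the averaging time of the speed constraint left free, the results are the following:
\begin{itemize}
\item The optimal mean square error on roll and pitch is $D_\tilt\,\eps^2T$, for every $N\ge2$, and one camera suffices.
\item The optimal mean square error on the position is $g^2D_\tilt\,\eps^2T^5/20$, among strategies that move the centroid by $o(T^2)$.
\item The optimal mean square error on the entire attitude is $D_\att\,\eps^2T$, for $N\ge3$ agents with cameras. For $N=2$ it is strictly larger, even with ideal sensing.
\end{itemize}
None of these constants depends on the camera noise or on the bias drift. Each improves on the averaging law by a factor that depends only on $v\sigma_\Omega/\sigma_A$.

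Two problems are left open. The first is the exact constant for the entire attitude of two agents, for which we only have the lower bound $D_\pair$. The second is the optimum under bounds on thrust and angular speed.

\appendix

\section{The calibration maneuver}\label{AppCalibration}

We prove Lemma \ref{LemCalibration}, for any $g\ge0$. It suffices to find a maneuver on which, without noise, $h_{1j}\equiv0$ for all $j$ implies $x(0)=0$. The observability Gramian is then invertible, and least squares provides the exact estimator.

We keep $C_1=I$ throughout. For a given $j\ge2$, write $s=r_{1j}$, $p=p_j-p_1$, $q=q_j-q_1$ and $\phi=\phi_j$. Without noise the biases are constant, and \eqref{EqErrors} and \eqref{EqLinear} give
\[
\dot\phi=C_jb_\Omega^j-b_\Omega^1,\qquad
\dot p=q+s\times b_\Omega^1,\qquad
\dot q=\phi\times f_j+\dot s\times b_\Omega^1+C_jb_A^j-b_A^1 .
\]
The hypothesis is $s\times p\equiv0$. Let $E(t)=[\exp t,\ \exp2t,\ \exp3t]^T$. Its components and the constant $1$ are linearly independent over the polynomials. The maneuver contains $25$ short intervals, joined by arbitrary motions without collisions.

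On each of the first $24$ intervals, all the agents translate together with $f_i=E(t)$. The attitudes $C_j$, $j\ge2$, are held at one of the $24$ rotations of the cube, a different one on each interval. There $s$ is constant and $\phi$ is affine in $t$, and
\[
0=s\times\ddot p=s\times\big(\phi\times E+C_jb_A^j-b_A^1\big).
\]
By the independence above, $\phi\times e_k$ is parallel to $s$ for $k=1,2,3$, and so is $C_jb_A^j-b_A^1$. A nonzero matrix $[\phi]_\times$ has rank two. Hence $\phi=0$ on the interval, and $C_jb_\Omega^j=b_\Omega^1$. The orbit of a nonzero vector under the rotations of the cube is not contained in a line. It follows that $b_\Omega^j=b_A^j=b_\Omega^1=0$, and that $\phi=0$ at all times. Consequently $\ddot p=-b_A^1$, and $p$ is a polynomial on the whole maneuver.

On the last interval only agent $1$ moves, in such a way that $s-E(t)$ is constant. The same independence gives $e_k\times p=0$ for all $k$. Thus $p\equiv0$, $q\equiv0$ and $b_A^1=0$. Since this holds for every $j$, and $\sum_ip_i=\sum_iq_i=0$, we have $x(0)=0$.

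\section{From one cycle to the nonlinear system}\label{AppFeedback}

We prove Lemma \ref{LemFeedback}. Here $C_i,\rho_i,c$ denote true values again, and we assume $1\le T\le\eps^{-2}$.

\paragraph{One cycle.}
During cycle $k$, the inputs are the nominal ones, minus a bias compensation $\hat B_k$, plus a correction $\Gamma(t)u_k$. Let $x_k$ be the deviation from the nominal value, at time $kL$, of
\[
\big(C_1^T\rho_i,\ \ C_1^T\dot\rho_i,\ \ \log(C_1^TC_i),\ \ B-\hat B_k\big).
\]
The vector $u_k$ has the dimension of $x_k$. We set $\hat B_0=0$, and we obtain $\hat B_{k+1}$ by subtracting from $\hat B_k$ the bias components of $u_k$. In the linear system, the inputs $\Omega_j$, $j\ge2$, steer $\phi_j$, and the inputs $A_j$ steer the double integrators $(p_j-p_1,\,q_j-q_1)$. We can therefore choose a bounded $\Gamma$ such that the linear effect of $u_k$ on $x_{k+1}$ is $u_k$.

Let $U_k=C_1(kL)$ and $\eta_k=\log(U_k^TU_{k+1})\in\mathbb R^3$. The gravity cancels from the relative motion, and \eqref{EqDynamics} is otherwise invariant under a common rotation. Hence $x_{k+1}$, $\eta_k$ and the camera outputs depend only on $x_k$, $u_k$ and the noise of cycle $k$. Both $x(L)$ and $\Delta$ have exact estimators. We apply them to the deviation of the camera outputs from their nominal values, and we account for the known linear effect of $u_k$. This gives estimates $\hat x_{k+1}$ and $\hat\eta_k$ such that, to first order,
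\begin{equation}\label{EqCycleMap}
\begin{aligned}
x_{k+1}&=\Phi x_k+u_k+\eps n_k^1, &\qquad \hat x_{k+1}&=x_{k+1}+\eps n_k^2,\\
\eta_k&=\Psi x_k+\Psi'u_k+\eps n_k^3, & \hat\eta_k&=\eta_k+\eps n_k^4 .
\end{aligned}
\end{equation}
The matrices are fixed. The vectors $n_k=(n_k^1,\dots,n_k^4)$ are centered Gaussian and identically distributed. Each depends only on the noise of cycle $k$, and $n_k^4$ has covariance $LP$.

Suppose that $s_k=|x_k|+|u_k|+\eps$ is small, and condition on the past. The Gronwall and Burkholder--Davis--Gundy inequalities on $[0,L]$ show that, in every $L^m$, the relative motion and the attitudes $U_k^TC_i$ stay within $O(s_k)$ of the nominal ones, and within $O(s_k^2)$ of their linearization. The bearings and the logarithms are bounded, and they are smooth near their nominal values because the cycle has no collisions. The probability of leaving that neighborhood is smaller than any power of $s_k$. So \eqref{EqCycleMap} holds for the nonlinear system, with remainders $O(s_k^2)$ in every conditional $L^m$ norm.

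\paragraph{Stability.}
We set $\hat x_0=0$, and we take for $u_k$ the projection of $-\Phi\hat x_k$ on the unit ball. Let
\[
z_k=|x_k|+(2\|\Phi\|+1)\,|\hat x_k-x_k| ,
\]
and fix $m=100$. If $z_k$ is below a small constant $z_*$, the projection is inactive. By \eqref{EqCycleMap}, the conditional $L^m$ norm of $z_{k+1}$ is then at most
\[
\tfrac12z_k+M(\eps+z_k^2)\le\tfrac34z_k+M\eps .
\]
Let $\tau$ be the first $k$ with $z_k>z_*$. By induction, $z_k1_{\{\tau\ge k\}}=O(\eps)$ in $L^m$, uniformly in $k$. By Markov's inequality, $\mathbb P(\tau\le T/L+1)=O(\eps^{m-2})$.

Since $|u_k|\le1$, the inputs are $O(T)$. Hence the state and $\hat x_k$ are always $O(T^3)=O(\eps^{-6})$ in $L^8$. By H\"older's inequality, the exceptional event contributes $O(\eps^2)$ in $L^4$. We conclude that, uniformly up to time $T$, the quantities $z_k$, $\eta_k$ and $\hat\eta_k$, and the deviation of the relative motion from the nominal one, are $O(\eps)$ in $L^4$. The remainders in \eqref{EqCycleMap} are $O(\eps^2)$ in $L^2$. In particular, for small $\eps$, each cycle contributes at most $Nv^2L$ to the left side of \eqref{EqSpeed}. That constraint therefore holds with $t_0=L$.

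\paragraph{Attitude.}
From now on, $O(\cdot)$ refers to the $L^2$ norm. Substituting the feedback in \eqref{EqCycleMap} gives $\eta_k=\eps\zeta_k+O(\eps^2)$, where $\zeta_k$ is linear in $n_{k-2},n_{k-1},n_k$. For $k<2$, the initial biases take the place of the missing terms. We claim that
\begin{equation}\label{EqProduct}
U_k=I+\eps\sum_{j<k}[\zeta_j]_\times+O(\eps^2k).
\end{equation}
Indeed, $U_{j+1}-U_j=\eps U_{j-2}[\zeta_j]_\times+O(\eps^2)$, with $U_j=I$ for $j<0$. The remainder in \eqref{EqProduct} is thus $\eps\sum_{j<k}(U_{j-2}-I)[\zeta_j]_\times+O(\eps^2k)$. Two terms of this sum are orthogonal in $L^2$ when their indices differ by three or more. Since the rotations are bounded, we first obtain $U_k-I=O(\eps\sqrt k)$. Using this bound in the same sum gives \eqref{EqProduct}.

The estimate is defined by $\hat U_0=I$ and $\hat U_{k+1}=\hat U_k\exp[\hat\eta_k]_\times$. The same argument applies to it, with $\zeta_k+n_k^4$ in place of $\zeta_k$. By subtraction,
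\begin{equation}\label{EqAttError}
\hat U_k-U_k=\eps\Big[\sum_{j<k}n_j^4\Big]_\times+O(\eps^2k).
\end{equation}
The sum is Gaussian with covariance $kLP$, and $\eps^2k=o(\eps\sqrt k)$ in the regime \eqref{EqRegime}. Within the last incomplete cycle we multiply $\hat U_k$ by the nominal attitude, which adds an error $O(\eps)$. This gives the limits of $\mathcal E_\tilt$ and $\mathcal E_\att$.

\paragraph{Position.}
Let $\bar f(t)$ be the average of the nominal $f_i$ over the agents. Its integral over a cycle is $gLe_3$. We define $\hat c$ by integrating twice $\hat U_k\bar f-ge_3$. During cycle $k$, the true acceleration of the centroid is $U_k\bar f-ge_3$, plus a term $O(\eps)$ and a white noise of density $O(\eps)$. By \eqref{EqAttError},
\[
\begin{aligned}
\hat c-c(T)&=gL\sum_{kL<T}(T-kL)(\hat U_k-U_k)e_3+O(\eps T^2)\\
&=\frac{\eps g}2\sum_{jL<T}(T-jL)^2\,n_j^4\times e_3+O(\eps T^2+\eps^2T^3).
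\end{aligned}
\]
The remainder is $o(\eps T^{5/2})$. The mean square of the main term is asymptotic to $\eps^2g^2(P_{11}+P_{22})T^5/20$, as required. Finally, the same computation with $U_k-I=O(\eps\sqrt k)$ compares $c$ with its periodic nominal value. It gives $\sup_{t\le T}\E|c(t)|=O(1+\eps T^{5/2})=o(T^2)$, and Lemma \ref{LemFeedback} is proved.

\end{document}
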